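# When the swap test is optimal: local measurements on many-body states see only commuting permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective measurements estimate a small overlap between two unknown states with quadratically fewer copies than the swap test. The swap test, however, can be performed site by site, without gates between different sites. We determine what else can be done in this way. Consider $t=O(n/\log n)$ copies of unknown $n$-site states, with arbitrary local operations on all copies of each site and unlimited classical communication between sites (LOCC). For every unitarily invariant problem, such a strategy is equivalent to measuring adaptively chosen commuting permutations of the copies. It follows that the swap test is optimal among these strategies, up to a constant factor, at every value of the overlap. The exponential collective advantages in estimating Gram matrices and low-rank spectra are also lost. Separable measurements, in contrast, recover the collective advantage in overlap estimation up to a logarithm. Finally, the range of the classification is optimal up to logarithms, because $O(n)$ copies of a typical unknown state yield an exact GHZ state by LOCC.

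*Introduction.—* The overlap $c=|\langle\psi|\phi\rangle|^2$ of two unknown states is usually measured with the swap test (SWT) [1]. Fanizza, Rosati, Skotiniotis, Calsamiglia and Giovannetti [2] identified the best possible measurement, weak Schur sampling on all copies. Its gain is largest at small $c$, where a fixed relative error costs of order $1/c$ copies instead of $1/c^2$ (see also [3,4]). They also stressed that it is hard to realize.

For many-body states the SWT has a decisive practical advantage. The swap of two copies is a product of swaps of single sites, so each site can be measured separately [5–7]. The same holds for a cyclic shift of several copies [6]. Can any measurement of this kind, collective over the copies but local in space, go beyond the SWT?

In this article we show that it cannot, unless the number of copies grows almost linearly with the number of sites. This follows from a classification of all such measurements.

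Most known lower bounds cut the system the other way. They restrict coherence between copies and leave each copy whole [8–10]. They do not apply here, where the SWT is free. Closer to our setting, Harrow [11] used the approximate orthogonality of permutation operators to bound measurements with positive partial transpose (PPT), and we use that fact too. Li, Wang and Zheng [12] bounded collective separable measurements for discriminating known bases. Relaxing LOCC to separable or PPT measurements cannot give our result, since we show that those measurements do beat the SWT.

*The local machine.—* The input consists of $t$ registers, each with Hilbert space $\mathcal H=\mathcal H_1\otimes\cdots\otimes\mathcal H_n$. Here $n\ge2$ and $\dim\mathcal H_\nu\ge2$, so $d=\dim\mathcal H\ge2^n$. Party $\nu$ holds site $\nu$ of all the registers. The parties have unlimited local ancillas and any finite number of rounds of classical communication, but no prior entanglement.

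As in [2], the states have a uniformly random orientation. An input $\rho$ on $\mathcal H^{\otimes t}$ is therefore presented as
$$\mathcal G(\rho)=\int dU\,U^{\otimes t}\rho\,U^{\dagger\otimes t}.$$
A machine that solves a unitarily invariant problem for every input also solves it on this average. Our lower bounds thus apply to worst-case guarantees as well.

A permutation $\pi\in S_t$ of the registers acts as $\pi_1\otimes\cdots\otimes\pi_n$. A *commuting protocol* projectively measures a sequence of permutations, each of which commutes with all the earlier ones. Each choice, and the final output, may depend on earlier outcomes and on random bits. Examples are repeated SWTs and the abelian interferometers of Chabaud *et al.* [13]. Every commuting protocol is LOCC: the parties measure their own factors $\pi_\nu$ and multiply the results.

*Classification.—* Our main result is the converse (Theorem 1 of the Supplemental Material, SM). For every LOCC measurement there is a commuting protocol such that, for all $\rho$,
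$$\mathrm{TV}\big(\text{LOCC output on }\mathcal G(\rho),\ \text{commuting output on }\rho\big)\le8\,(t!)^3e^{-n/100},\tag{1}$$
where TV is the total variation distance. For $t\le n/(600\ln n)$ the error is at most $8e^{-n/200}$.

The reason is that the outcomes reveal nothing about $\mathrm{Tr}[\rho\pi]$ until almost every site has been projected close to an eigenspace of $\pi_\nu$. This projection cannot be undone, and it excludes every permutation that fails to commute with $\pi$. A simulator can therefore measure $\pi$ just before the parties learn anything about it.

*Overlap estimation.—* Let the $t$ registers hold copies of $|\psi\rangle$ and $|\phi\rangle$, in any proportion. The optimal measurement has Fisher information close to $t/[4c(1-c)]$ for large $t$ and equal numbers of copies [2]. The SWT has $t/[2(1-c^2)]$. We prove (Theorem 2) that every commuting protocol satisfies
$$I(c)\le\frac{C_0\,t}{1-c},\qquad0<c<1,\tag{2}$$
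with a universal constant $C_0$. The divergence at $c=0$, which is the source of the collective advantage, is absent.

By Eqs. (1) and (2), distinguishing overlap $c$ from overlap $c'$ by LOCC requires
$$t=\Omega\Big(\min\Big\{\big(\sqrt{1-c}-\sqrt{1-c'}\big)^{-2},\ \frac n{\log n}\Big\}\Big).\tag{3}$$
The SWT attains the first term for every pair $c,c'$. In particular, for large $n$, estimating $|\langle\psi|\phi\rangle|$ to error $\epsilon$ takes $\Theta(\epsilon^{-4})$ copies locally, against $\Theta(\epsilon^{-2})$ globally [4].

*Many states and mixed states.—* Other problems show much larger gaps (Theorem 3). Dimension-free shadow tomography [14], applied to the swap operators, estimates all overlaps among $m$ unknown states to constant error from $O(\log^2m)$ copies of each. A commuting protocol needs $\Omega(m)$ copies of each, even to detect that two of the states coincide.

Likewise, weak Schur sampling estimates the spectrum of a rank-$r$ state to $\ell_1$ error $\epsilon$ from $O(r^2/\epsilon^2)$ copies [15]. A commuting protocol needs $r^{\Omega(1/\epsilon)}$ copies.

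| Task | Global measurement | LOCC between sites |
|---|---|---|
| Overlap $0$ versus $c$ | $\Theta(1/c)$ | $\Theta(1/c^2)$ |
| All overlaps of $m$ states, constant error | $O(m\log^2m)$ | $\Omega(m^2)$ |
| Rank-$r$ spectrum, $r\ge16$, $1/r\le\epsilon\le1/4$ | $O(r^2/\epsilon^2)$ | $r^{\Omega(1/\epsilon)}$ |

Table I. Total number of copies. Each LOCC entry holds as long as it is $O(n/\log n)$.

*Separable strategies.—* A measurement is separable if each of its effects is a sum of products of positive single-site operators. This class is strictly larger than LOCC [16]. We construct a separable measurement that distinguishes overlap $0$ from overlap at least $c$ with $O(c^{-1}\log(1/c))$ copies, for every $n$ (Theorem 4). The two classes thus differ almost quadratically in copy complexity on this basic task.

*Beyond the threshold.—* Some restriction on $t$ in Eq. (1) is necessary. We give an LOCC protocol that turns $O(n)$ copies of a typical unknown pure state into an exact $n$-party GHZ state (Theorem 5). Earlier protocols treat unknown bipartite states [17] or known multipartite states [18].

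With GHZ states the parties can control arbitrary permutations. For $N\le2^n$ they can then perform the optimal measurement of [2] on $N$ registers, at a cost of $O(nN\log N)$ further copies. As a result, the classification already fails at $t=O(n\log^5n)$.

*Conclusions.—* With a number of copies independent of the system size, spatially local strategies extract exactly the relative information carried by commuting permutations. Going beyond the SWT by more than a constant factor requires either quantum resources connecting the sites or nearly as many copies as there are sites.

We have not optimized constants. We have also not determined the LOCC cost of overlap estimation above the threshold. For random pairs with $2^{-n}\le c\ll1/\sqrt n$, our bounds for distinguishing $0$ from $c$ are $\Omega(1/c+n/\log n)$ and $O(\min\{c^{-2},\,nc^{-1}\log(1/c)\})$.

---

# SUPPLEMENTAL MATERIAL

## I. Commuting protocols and their normal form

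In this section we collect the facts about commuting protocols that are used below. For an abelian subgroup $A\le S_t$ and a character $\chi$ of $A$, let
$$P_{A,\chi}=\frac1{|A|}\sum_{a\in A}\bar\chi(a)\,a .$$
At each stage, a commuting protocol has measured some group $A$ and found some character $\chi$. If the protocol is deterministic, this transcript has probability $\mathrm{Tr}[\rho P_{A,\chi}]$, which is the same for $\rho$ and $\mathcal G(\rho)$.

Writing $P^{(\nu)}$ for the corresponding projectors on site $\nu$, we have
$$P_{A,\chi}=\sum_{\chi_1\cdots\chi_n=\chi}\ \bigotimes_\nu P^{(\nu)}_{A,\chi_\nu}.\tag{S1}$$
Thus $P_{A,\chi}$ is separable, and measuring site by site reproduces any commuting protocol exactly.

For lower bounds we may condition on the random bits and give the protocol additional measurements. Partition the registers into *blocks*, putting two registers in the same block when they have the same stabilizer in $A$. The restriction $B_C$ of $A$ to a block $C$ acts freely on $C$.

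A permutation that commutes with $A$ preserves stabilizers. It therefore preserves each block and commutes with each $B_C$. So we may measure all of $\prod_CB_C$ without obstructing any later step. At the end we may also measure the restrictions to individual orbits. This gives a deterministic protocol in the following *normal form*.

1. At each stage the measured group is $\prod_CB_C$, where $B_C$ is abelian and acts freely on $C$. Initially there is one block, with the trivial group.
2. Later partitions refine earlier ones. If $C'\subseteq C$ is a later block, restriction to $C'$ embeds $B_C$ in $B_{C'}$.
3. At the last stage each $B_C$ is transitive, so $|B_C|=|C|$.

If the input is a product over registers, a transcript has probability $\prod_Cp_C$, where
$$p_C=\frac1{|B_C|}\sum_{b\in B_C}\bar\chi_C(b)\,\mathrm{Tr}[\rho_C\,b].\tag{S2}$$

## II. Classification of LOCC measurements

In this section we prove Eq. (1).

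**Theorem 1.** *For every LOCC measurement on $t$ registers there is a commuting protocol such that, for every state $\rho$ on $\mathcal H^{\otimes t}$, the output of the former on $\mathcal G(\rho)$ and that of the latter on $\rho$ are within total variation distance $8(t!)^3e^{-n/100}$.*

Put $g=t!$, $\beta=1/100$ and $\eta=e^{1-\beta n}$. We may assume $g\le d/2$, since otherwise the bound exceeds one. Let $\tau$ denote the normalized trace.

### 1. The tree

Refine every local operation into single Kraus operators and broadcast all outcomes. The measurement becomes a finite tree. Each node $x$ carries a nonzero positive product operator $E_x=\bigotimes_\nu E_{x,\nu}$, equal to the identity at the root. The operators of the children of $x$ sum to $E_x$, and each differs from $E_x$ in at most one factor. Define
$$\mu(x)=\tau(E_x),\qquad\langle X\rangle_x=\frac{\mathrm{Tr}[E_xX]}{\mathrm{Tr}\,E_x}.$$
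Then $\mu$ is the law of a random path from the root, namely the path followed on the maximally mixed input. Under $\mu$, $\langle X\rangle_x$ is a martingale for every fixed $X$. Moreover, $\langle\cdot\rangle_x$ factorizes over sites.

By Schur–Weyl duality, $\mathcal G(\rho)=d^{-t}\sum_\pi h(\pi)\pi$ for some coefficients $h$. Let $f(\sigma)=\mathrm{Tr}[\rho\sigma^{-1}]$. Then $f(\sigma)=\sum_\pi h(\pi)\tau(\pi\sigma^{-1})$, and $0\le\tau(\pi\sigma^{-1})\le1/d$ for $\pi\ne\sigma$ (cf. [11]). Hence $\|f-h\|_1\le(g/d)\|h\|_1$. Since $\|f\|_1\le g$, we get $\|h\|_1\le2g$ and $\|f-h\|_1\le2g^2/d$.

The true probability of reaching $x$ is $p(x)=\mu(x)\sum_\pi h(\pi)\langle\pi\rangle_x$. Therefore
$$p(x)\le2g\,\mu(x),\qquad\Big|p(x)-\mu(x)\sum_\pi f(\pi)\langle\pi\rangle_x\Big|\le\frac{2g^2}d\,\mu(x).\tag{S3}$$

### 2. Aligned permutations commute

Call $\pi$ *aligned* at $x$ if $\sum_\nu(1-|\langle\pi_\nu\rangle_x|)\le\beta n$. At the root only the identity is aligned, since $\tau(\pi_\nu)\le1/2$ for $\pi\ne e$. One step changes only one term of the sum. Using $u\le e^{u-1}$, we obtain
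$$\pi\text{ not aligned at }x\ \Longrightarrow\ |\langle\pi\rangle_y|\le\eta\ \text{ for $y=x$ and for every child $y$ of $x$.}\tag{S4}$$

**Lemma 1.** *Let $\pi\sigma\ne\sigma\pi$. With $\mu$-probability at most $2e^{-\beta n}$, $\pi$ is aligned at some node of the path and $\sigma$ is aligned at that node or a later one.*

*Proof.* Let $x$ be the first node at which $\pi$ is aligned. Choose phases $z_\nu$ with $\bar z_\nu\langle\pi_\nu\rangle_x=|\langle\pi_\nu\rangle_x|$, and set
$$D_\nu=\tfrac12(\pi_\nu-z_\nu)^\dagger(\pi_\nu-z_\nu).$$
Then $0\le D_\nu\le2$ and $\sum_\nu\langle D_\nu\rangle_x\le\beta n$.

From $x$ onwards, $\langle\bigotimes_\nu(1+D_\nu/2)\rangle_y$ is a nonnegative martingale with initial value at most $e^{\beta n/2}$. Since $1+u/2\ge2^{u/2}$ on $[0,2]$, it is at least $2^{5\beta n/2}$ whenever $\sum_\nu\langle D_\nu\rangle_y\ge5\beta n$. By Doob's maximal inequality, this ever happens with probability at most $e^{\beta n/2}2^{-5\beta n/2}\le e^{-\beta n}$.

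Suppose it does not happen, and that $\sigma$ is aligned at a node $y$ equal to or later than $x$. Define $z'_\nu$ and $D'_\nu$ in the same way from $\sigma$ at $y$. Put
$$R_\nu=\tfrac14[\pi_\nu,\sigma_\nu]^\dagger[\pi_\nu,\sigma_\nu],\qquad0\le R_\nu\le1 .$$
Since $[\pi_\nu,\sigma_\nu]=[\pi_\nu-z_\nu,\sigma_\nu-z'_\nu]$, every vector $v$ satisfies
$$\|[\pi_\nu,\sigma_\nu]v\|\le2\|(\pi_\nu-z_\nu)v\|+2\|(\sigma_\nu-z'_\nu)v\|.$$
Thus $R_\nu\le4(D_\nu+D'_\nu)$, and $\sum_\nu\langle R_\nu\rangle_y\le24\beta n$.

The operators $R_\nu$ do not depend on the path. The permutation $\sigma^{-1}\pi^{-1}\sigma\pi$ is even and is not the identity, so it has at most $t-2$ cycles. Its normalized trace on any site is therefore at most $1/4$, which gives $\tau(R_\nu)\ge3/8$.

Consequently the nonnegative martingale $\langle\bigotimes_\nu(1-R_\nu/2)\rangle$ starts, at the root, from at most $(13/16)^n$. At $y$ it is at least $2^{-24\beta n}$, because $1-u/2\ge2^{-u}$ on $[0,1]$. By Doob's inequality this has probability at most $(13/16)^n2^{24\beta n}\le e^{-\beta n}$. ∎

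### 3. The simulator

Let $A_x$ be the group generated by the permutations aligned at $x$ or at an ancestor of $x$. On each path, call the first node at which this group is non-abelian *bad*. Truncate the tree there, and redefine the group at a bad node to be that of its parent. By Lemma 1 and Eq. (S3),
$$\mu(\text{bad})\le2g^2e^{-\beta n},\qquad p(\text{bad})\le4g^3e^{-\beta n}.\tag{S5}$$

For abelian $A$, define
$$w_x(A,\chi)=|A|\,\tau(E_xP_{A,\chi})=\mu(x)\sum_{a\in A}\bar\chi(a)\langle a\rangle_x .$$
These numbers are nonnegative and additive over children.

The simulator walks down the truncated tree. At node $x$ it has measured $A_x$, with outcome $\chi$. It picks a child $y$ with probability $w_y(A_x,\chi)/w_x(A_x,\chi)$, or arbitrarily if the denominator vanishes. It then measures $A_y$, obtaining an extension $\chi'$ of $\chi$. At a bad node its output is arbitrary, and at any other terminal node it gives the output of the LOCC measurement. This is a commuting protocol, and it does not depend on $\rho$.

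We compare its distribution with the weights
$$m(x,\chi)=w_x(A_x,\chi)\,\mathrm{Tr}[\rho P_{A_x,\chi}],$$
which equal one at the root. One step of the simulator sends $m(x,\cdot)$ to the weights $w_y(A_x,\chi)\mathrm{Tr}[\rho P_{A_y,\chi'}]$.

If $A_y=A_x$, these are exactly $m(y,\chi')$. Otherwise Eq. (S4) gives $|w_y(A_y,\chi')-w_y(A_x,\chi)|\le g\eta\,\mu(y)$. The discrepancy at $y$, summed over $\chi'$, is then at most $g\eta\,\mu(y)$.

Along any path the group grows at most $\log_2g\le g$ times, and stochastic maps contract the $\ell_1$ norm. Hence the simulator's distribution on terminal pairs $(x,\chi)$ is within $g^2\eta$ of $m$ in $\ell_1$.

At a terminal node, the identity $\sum_\chi\bar\chi(a)P_{A,\chi}=a^{-1}$ gives
$$\sum_\chi m(x,\chi)=\mu(x)\sum_{a\in A_x}f(a)\langle a\rangle_x .$$
By Eq. (S4), extending the last sum to all of $S_t$ changes the right side by at most $g\eta\,\mu(x)$. Combining this with Eqs. (S3) and (S5), the two output distributions are within
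$$\tfrac12\big(g^2\eta+g\eta+2g^2/d\big)+4g^3e^{-\beta n}\le8g^3e^{-\beta n}$$
in total variation. This proves Theorem 1. ∎

## III. Fisher information of commuting protocols

In this section we prove Eqs. (2) and (3). The registers in a set $S$ hold $|\psi\rangle$ and the others hold $|\phi\rangle$. Set $c_0=2^{-22}$.

**Theorem 2.** *The output of every commuting protocol has Fisher information $I(c)\le74\,t$ for $0<c\le c_0$, and $I(c)\le t/[c_0(1-c)]$ for all $0<c<1$.*

The statistics depend on the states only through $c$. The family $|\psi\rangle=|0\rangle$, $|\phi\rangle=\sqrt c\,|0\rangle+\sqrt{1-c}\,|1\rangle$ has quantum Fisher information at most $t/[c(1-c)]$, which bounds $I(c)$ [19]. This settles $c>c_0$. For the remaining range we may assume normal form, by convexity and monotonicity of the Fisher information.

Fix a block $C$, at any stage, with group $B$ and character $\chi$. When discussing one block we write $S$ for $S\cap C$. A permutation $b\in B$ has expectation $c^{k(b)}$, where $k(b)=|bS\setminus S|$. Let
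$$H=\{b\in B:k(b)=0\},\qquad T=\{b\in B:k(b)=1\}.$$
If $H$ is nontrivial then $T$ is empty, because $bS\setminus S$ is a union of $H$-orbits.

The function $k$ is constant on cosets of $H$. So $p_C$ vanishes identically unless $\chi$ is trivial on $H$, and we discard such transcripts. For the others,
$$p_C=\frac{|H|}{|B|}L_C(c),\qquad L_C(c)=\sum_{b\in B/H}\bar\chi(b)\,c^{k(b)}=1+\ell_Cc+\dots,\qquad\ell_C=\sum_{b\in T}\bar\chi(b).$$

The proof has three ingredients. A large $\ell_C$ must be due to a single register, $L_C$ is never small, and adaptivity cannot make a large $\ell_C$ likely.

### 1. Blocks with a large linear term

For $i\in C$, let $K_i\le B$ be the stabilizer of $S\triangle\{i\}$. If $b\in K_i\setminus\{e\}$ then $S\triangle bS=\{i,bi\}$. Hence $K_i\setminus\{e\}\subseteq T$. Call the block *active* if $|T|\ge5$.

**Lemma 2.** *An active block has a unique register $i$, its center, with $K_i=T\cup\{e\}$. A later block contained in it is active with the same center if it contains $i$, and is inactive otherwise.*

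*Proof.* Since $T\neq\emptyset$, the group $H$ is trivial. For $b\in T$ write $(1-b)1_S=\delta_u-\delta_w$, with $u\in S$ and $w\notin S$. Regard $(u,w)$ as an edge of a bipartite graph. It determines $bS$, and hence $b$.

Let $b'\in T$ have edge $(u',w')$. Commutativity gives $(1-b')(\delta_u-\delta_w)=(1-b)(\delta_{u'}-\delta_{w'})$. This is the equality of multisets
$$\{u,\ b'w,\ w',\ bu'\}=\{u',\ bw',\ w,\ b'u\}.$$
Since the action is free and $u\ne w$, it follows that
$$u\in\{u',bw'\},\qquad w\in\{w',bu'\}.\tag{S6}$$

If the two edges are disjoint, then $(u',w')=(b^{-1}w,b^{-1}u)$. So each edge is disjoint from at most one other. If two disjoint edges existed, every other edge would meet both, leaving at most four edges in all. Hence the edges meet pairwise. As the graph is bipartite, they share a vertex $i$, which is unique.

Take $b'\ne b$. If $u=u'=i$, then $w\ne w'$ and Eq. (S6) gives $w=bi$. If $w=w'=i$, it gives $u=bi$. In both cases $b\in K_i$.

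Now let $C'\subseteq C$ be a later block. If $i\in C'$, then $K_i$ embeds in the new $K_i$, so $C'$ is active with center $i$. If $i\notin C'$, then $K_i$ embeds in the new $H$, so the new $T$ is empty. ∎

### 2. A lower bound on the likelihood

**Lemma 3.** *$L_C(c)\ge1/2$ for $c\le c_0$.*

*Proof.* Passing to the free action of $B/H$ on the $H$-orbits replaces $c$ by $c^{|H|}$. So we may assume that $H$ is trivial. Let $\varepsilon=\sqrt c$, and compute $p_C$ using the following two states, which have overlap $c$:
$$\sqrt{1-\varepsilon}\,|1\rangle+\sqrt\varepsilon\,|0\rangle,\qquad\sqrt{1-\varepsilon}\,|2\rangle+\sqrt\varepsilon\,|0\rangle .$$
The state of the block is $\sum_D\sqrt{\Pr(D)}\,|s_D\rangle$. Here $D\subseteq C$ contains each register independently with probability $\varepsilon$. The string $s_D$ is $0$ on $D$, $1$ on $S\setminus D$, and $2$ elsewhere.

Call $D$ *isolated* if no $b\ne e$ maps $s_D$ to any $s_{D'}$. The projector $P_{B,\chi}$ preserves the span of each orbit of strings, and the orbit of an isolated $D$ contributes $\Pr(D)/|B|$ to $p_C$. Therefore $L_C\ge\Pr[D\text{ is isolated}]$.

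Let $\Delta_b$ be the set of $x\in C$ for which exactly one of $x,bx$ lies in $S$. Then $|\Delta_b|=2k(b)$. If $b\,s_D=s_{D'}$, then $\Delta_b\subseteq D$ and $b\Delta_b\subseteq D'=bD$.

For $k\ge1$ let $X_k=\{b:k(b)=k\}$. If $|X_k|>4k$, let $Q_k$ be the set of points that lie in $\Delta_b$ for at least a quarter of the $b\in X_k$. Counting incidences gives $|Q_k|\le8k$. We claim that
$$b\in X_k,\ x\in\Delta_b\ \Longrightarrow\ x\in Q_k\ \text{ or }\ bx\in Q_k.\tag{S7}$$
To see this, take $b'\in X_k$. Membership in $S$ changes an even number of times around the square $x,\,bx,\,bb'x,\,b'x$. So $x\in\Delta_{b'}$, or $bx\in\Delta_{b'}$, or $b'x\in\Delta_b$. By freeness, the last alternative holds for at most $2k<|X_k|/2$ choices of $b'$. This proves the claim.

Call $D$ *heavy* if, for some $k\ge1$, one of the following holds:

- $|X_k|\le4k$, and $D$ contains $\Delta_b$ for some $b\in X_k$;
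- $|X_k|>4k$, and $D$ contains at least $k$ points of $Q_k$.

Since $\varepsilon\le2^{-11}$,
$$\Pr[D\text{ is heavy}]\le\sum_{k\ge1}\big(4k\,\varepsilon^{2k}+2^{8k}\varepsilon^k\big)\le\tfrac14 .$$
If $b\,s_D=s_{D'}$ with $b\ne e$, then $D$ or $D'$ is heavy. This is immediate when $|X_{k(b)}|\le4k(b)$, and follows from Eq. (S7) otherwise.

Group the non-isolated sets according to the orbit of $s_D$. Sets in one group have equal size and hence equal probability. A group with one member consists of a heavy set, and a larger group has at most one member that is not heavy. So the non-isolated sets have total probability at most $1/2$. ∎

### 3. A supermartingale

Fix a register $i$. At each stage, let $C$ be its block and write $K=K_i$. Define
$$Z=\sum_{b\in K}\bar\chi(b)\in\{0,|K|\},\qquad\Phi_i=\frac{Z}{|B|\,p_C\,\big(1+c(|K|-1)\big)} .$$

**Lemma 4.** *When the overlap is $c$, $\Phi_i$ is a nonnegative supermartingale.*

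*Proof.* Primes denote quantities at the next stage. The new blocks and groups are determined by the past. Let $R=C\setminus C'$, and let $p_R$ be the product of the factors (S2) over the new blocks in $R$. Given the past, a family of new characters on $C'$ and $R$ that extends $\chi$ has probability $p_{C'}p_R/p_C$.

The number $Z'/|B'|$ is the probability of $\chi'$ for a different input on $C'$, namely two orthogonal states placed on $S\triangle\{i\}$ and its complement. Hence the sum of $p_RZ'/|B'|$ over all extensions is the probability of $\chi$ for that input on $C'$ together with the true input on $R$. By Eq. (S2),
$$\mathbb E\Big[\frac{Z'}{|B'|\,p_{C'}}\ \Big|\ \text{past}\Big]\le\frac1{|B|\,p_C}\sum_{b\in K^*}\bar\chi(b)\,c^{k_R(b)},$$
where $K^*=\{b\in B:b|_{C'}\in K'\}$ and $k_R(b)=|(bS\setminus S)\cap R|$.

On $K^*$, the function $k_R$ vanishes exactly on $K$ and is constant on cosets of $K$. Put $a=|K'|/|K|$, so that $|K^*|/|K|\le a$. The last sum is then at most $Z\,(1+c(a-1))$. The lemma follows from
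$$\big(1+c(a-1)\big)\big(1+c(|K|-1)\big)\le1+c(a|K|-1).\qquad∎$$

For a register $j$, let $\Theta_j$ equal $\Phi_i$ at the last stage if the final block of $j$ is active with center $i$. Let $\Theta_j=0$ if that block is inactive. We claim that
$$\mathbb E\,\Theta_j\le10\qquad(c\le c_0).\tag{S8}$$

Stop at the last stage before the block of $j$ first becomes active, if it ever does. This is a stopping time, and the coming center $i$ is known at that time. The current block contains $i$ and is inactive, so $|K_i|\le5$. Lemma 3 then gives $\Phi_i\le10$. By Lemma 2, if the final block of $j$ is active, its center is this same $i$. Lemma 4 now gives Eq. (S8).

### 4. Proof of Theorem 2

In this subsection primes denote derivatives in $c$. Transcript probabilities sum to one, and by Lemma 3 those that we retained are positive. Hence
$$I(c)=\mathbb E\big[-(\ln p)''\big]=\mathbb E\sum_C\kappa_C,\qquad\kappa_C=\Big(\frac{L_C'}{L_C}\Big)^2-\frac{L_C''}{L_C},$$
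where the sum runs over final blocks.

Fix a final block, put $s=|C|=|B|$, and drop the subscript. For $c\le1/3$,
$$|L-1-\ell c|\le sc^2,\qquad|L'-\ell|\le2sc,\qquad|L''|\le2s .$$
In particular $-L''/L\le4s$ for $c\le c_0$.

*Case $sc^2\ge1/4$.* Put $h=1/(2\sqrt s)\le c$. Nonnegativity of probabilities and Taylor's theorem give
$$0\le L(c\pm h)\le L\pm hL'+\tfrac14 .$$
Thus $|L'|\le3\sqrt s\,L$, and $\kappa\le13s$.

*Case $sc^2<1/4$.* Now $|L'-\ell|\le\sqrt s$, so $\kappa\le12s+2\ell^2/L^2$. There are three possibilities.

- The block is inactive. Then $\ell^2\le|T|^2\le4s$, so $\kappa\le44s$.
- It is active with center $i$, and $\chi$ is nontrivial on $K_i$. Then $\ell=-1$, and again $\kappa\le44s$.
- It is active with center $i$, and $\chi$ is trivial on $K_i$. Then $\ell=|K_i|-1$ and $L\ge\frac34(1+c\ell)$. Since $\Phi_i=|K_i|/[L(1+c\ell)]$, we get $2\ell^2/L^2\le3s\,\Phi_i$.

In all cases $\kappa_C\le\sum_{j\in C}(44+3\Theta_j)$. Equation (S8) yields $I(c)\le74t$. ∎

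Finally, $\sum_x|\partial_cp(x)|\le\sqrt{I(c)}$. Integrating, the outputs at overlaps $c$ and $c'$ are within total variation distance
$$\sqrt{t/c_0}\ \big|\sqrt{1-c}-\sqrt{1-c'}\big| .$$
A test with error at most $1/3$ under each hypothesis needs distance at least $1/3$. Together with Theorem 1 this proves Eq. (3).

The SWT matches the first term of Eq. (3). Its antisymmetric outcome has probability $(1-c)/2$, so its squared Hellinger distance per pair is $\Omega\big((\sqrt{1-c}-\sqrt{1-c'})^2\big)$.

## IV. Many states and mixed states

In this section we prove the remaining lower bounds in Table I. We state them for commuting protocols, and Theorem 1 transfers them to LOCC.

**Theorem 3.** *(a) Let the registers hold copies of $m\le d$ pure states, in any fixed allocation. Under one hypothesis the states are orthonormal. Under the other, a uniformly random pair coincides and the states are otherwise orthogonal. The two outputs of a commuting protocol are within total variation distance $t/\binom m2$.*

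*(b) Let $16\le r<d$ and $2\le q\le r$. There are two states of rank at most $r$ whose sorted spectra have $\ell_1$ distance $2/q$, and for which the outputs of any commuting protocol are within total variation distance $2t(4/r)^{q-1}$. This remains true if some of the $t$ registers hold copies of a fixed pure state orthogonal to both supports.*

*Proof of (a).* Color each register by the index of its state. In Eq. (S2), $\mathrm{Tr}[\rho_Cb]$ is one if $b$ preserves the coloring and zero otherwise. Identifying two states merges two colors. A permutation that preserves the merged coloring but not the original one determines which pair was merged.

The final groups have $\sum_C|B_C|=t$ elements in all. So, for each transcript, at most $t$ pairs change its probability. Its probability under the second hypothesis is therefore at least $1-t/\binom m2$ times its probability under the first. ∎

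*Proof of (b).* We use the standard matching of moments at Chebyshev nodes (see, e.g., [20]). For $\theta\in\{0,\pi\}$, take the spectrum
$$\frac1q\Big(1+\cos\frac{2\pi j+\theta}q\Big),\qquad j=0,\dots,q-1 .$$
The power sums of degree below $q$ do not depend on $\theta$. After sorting, the $l$th entries of the two lists correspond to the angles $(l-1)\pi/q$ and $l\pi/q$, in some order. The $\ell_1$ distance therefore telescopes to $2/q$.

Split each eigenvalue into $\lfloor r/q\rfloor$ equal parts. This preserves both properties and makes all eigenvalues at most $\lambda=4/r\le1/4$.

Consider a final block containing $s\ge1$ copies of the mixed state $\rho$. Only permutations that preserve this set of $s$ registers contribute to Eq. (S2). They act freely on it, so there are at most $s$ of them. One of order $o$ has expectation $(\mathrm{Tr}\rho^o)^{s/o}\le\lambda^{s-s/o}$. Hence
$$|B_C|\,p_C\ge1-(s-1)2^{-s}\ge\tfrac34 .$$
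The two states give the same expectation when $o<q$. When $o\ge q$, both expectations lie in $[0,\lambda^{q-1}]$. So the ratio of the two values of $p_C$ is at least $1-\frac43s\lambda^{q-1}$. Blocks with $s=0$ have ratio one. Multiplying over blocks proves the claim. ∎

## V. A separable measurement that beats the swap test

In this section we show that Eq. (3) fails for separable measurements. We use the nested groups $\mathbb Z_2^j$ that appear in the order-$2^j$ swap tests of [13]. The new step is to complete a family of their projectors, which do not all commute, to a measurement whose likely outcomes involve few copies.

**Theorem 4.** *For every $n$ and $0<c\le1/2$, a separable measurement on $O(c^{-1}\log(1/c))$ copies distinguishes overlap $0$ from overlap at least $c$, with error at most $1/3$.*

*Proof.* One *trial* is defined on $2^J$ registers. The first holds $|\psi\rangle$ and the others hold $|\phi\rangle$. Let $X_j$ be the first $2^j$ registers, and let $Y_j=X_{j+1}\setminus X_j$.

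We build groups $B_j\cong\mathbb Z_2^j$ acting freely and transitively on $X_j$, starting from the trivial group. Given $B_j$, copy its action to $Y_j$ and twist the copy by a uniformly random automorphism of $B_j$. Let $B_{j+1}$ be generated by the resulting diagonal action on $X_j\cup Y_j$ and an equivariant exchange of $X_j$ and $Y_j$.

Let $\Pi_j$, $\Gamma_j$ and $\Lambda_j$ project onto the $B_j$-invariant vectors of $X_j$, of $Y_j$, and of the diagonal action, respectively. Then $\Pi_0=\Lambda_0=1$, and $F_j=\Lambda_j-\Pi_{j+1}$ is a character projector of $B_{j+1}$.

The automorphisms act transitively on nontrivial characters. For $j\ge1$, averaging over the automorphism chosen at level $j$ therefore gives
$$\mathbb E\,\Lambda_j=\Pi_j\Gamma_j+a_j(1-\Pi_j)(1-\Gamma_j),\qquad a_j=\frac1{2^j-1}.$$
Moreover, $\Pi_J+\sum_{j=0}^{J-1}F_j=1+\sum_{j=1}^{J-1}(\Lambda_j-\Pi_j)$. Combining the two identities and averaging over all automorphisms,
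$$\mathbb E\Big[\Pi_J+\sum_{j=0}^{J-1}F_j+\sum_{j=1}^{J-1}\Big(a_j\Gamma_j+(1+a_j)\Pi_j(1-\Gamma_j)\Big)\Big]=W\cdot1,\tag{S9}$$
where $W=1+\sum_{j=1}^{J-1}a_j\in[1,3)$.

Every term is a nonnegative combination of character projectors, so it is separable by Eq. (S1). The averaged terms, divided by $W$, thus form a separable measurement. Call the outcome $\Pi_J$ a *success*.

A term with index $j<J$ acts as the identity outside $X_{j+1}$. After that outcome, we regard only $X_{j+1}$ as used. The next trial takes a new copy of $|\psi\rangle$ and unused copies of $|\phi\rangle$. The effects of a sequence of trials are tensor products over disjoint registers, so they are separable. Summing over the last trial first shows that they add up to the identity.

At overlap $c'$, the input is fixed by each $\Gamma_j$, and
$$\langle\Pi_j\rangle=\langle\Lambda_j\rangle=2^{-j}\big(1+(2^j-1)c'\big).$$
For $c'\ge c$, a trial succeeds with probability at least $c/3$. For $c'=0$, it succeeds with probability at most $2^{-J}$, and the expected number of registers it uses is at most
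$$1+\sum_{j=0}^{J-1}2^{j+1}\,2^{-j-1}+\sum_{j=1}^{J-1}2^{j+1}a_j\le5J .$$

Run $N=\lceil6/c\rceil$ trials, with $J=\lceil\log_2(6N)\rceil$ and a supply of $30NJ+2^J$ copies of $|\phi\rangle$. Answer "at least $c$" if some trial succeeds or if too few copies remain to start a trial. Otherwise answer "zero".

At overlap zero, the error is at most $1/6+1/6$, by the union bound and Markov's inequality. At overlap at least $c$, it is at most $(1-c/3)^N\le e^{-2}$. ∎

## VI. GHZ states from unknown states, and the range of the classification

In this section we show that the range of Theorem 1 is optimal up to logarithmic factors. For a set $V$ of sites, $\xi_V$ denotes the reduced state of a pure state $\xi$.

**Theorem 5.** *(a) There is an LOCC protocol on $3R$ copies of an unknown pure state $\xi$ that either reports failure or produces exactly $(|0\rangle^{\otimes n}+|1\rangle^{\otimes n})/\sqrt2$. If $\mathrm{Tr}\,\xi_V^2\le3/4$ for every nonempty proper $V$, it fails with probability at most $2^n(5/6)^R$.*

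*(b) For $N\le2^n$, weak Schur sampling on $N$ registers can be performed by LOCC, with failure probability $o(1)$ as $n\to\infty$, using $O(nN\log N)$ further copies of an unknown Haar-random pure state.*

*(c) For some $t=O(n\log^5n)$ there are two inputs that, after $\mathcal G$, LOCC distinguishes with error at most $1/3$. The outputs of every commuting protocol on these inputs are within total variation distance $o(1)$.*

*Proof of (a).* Divide the copies into $R$ triples. Let $\gamma_1,\dots,\gamma_R$ be the cyclic shifts of the triples. Let $\sigma$ be a product of one transposition from each triple, so that $\sigma\gamma_j\sigma=\gamma_j^{-1}$. The input vector is fixed by all these permutations.

At site $\nu$, the local shifts have joint eigenspaces $\mathcal E_{\nu,z}$ labelled by $z\in\mathbb F_3^R$. The operator $\sigma_\nu$ exchanges $\mathcal E_{\nu,z}$ and $\mathcal E_{\nu,-z}$. Each party measures its label *up to sign* and broadcasts $\{z_\nu,-z_\nu\}$.

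These measurements commute with $\sigma$ and with every $\gamma_j$. The resulting vector is therefore fixed by $\sigma$, and it is supported on the sign choices that satisfy $\sum_\nu\pm z_\nu=0$.

The parties report failure unless there are exactly two such choices. If there are exactly two, they are opposite, and every $z_\nu$ is nonzero. Rename the labels so that these choices are "all plus" and "all minus". The state is then $(v+\sigma v)/\sqrt2$ for a unit vector $v\in\bigotimes_\nu\mathcal E_{\nu,z_\nu}$.

Party $\nu$ applies the isometry
$$u\mapsto|0\rangle\otimes u,\qquad\sigma_\nu u\mapsto|1\rangle\otimes u\qquad(u\in\mathcal E_{\nu,z_\nu}).$$
The result is the GHZ state tensored with $v$.

To bound the failure probability, imagine measuring the labels with their signs. This leaves the law of the broadcasts unchanged, and the labels found sum to zero. Failure occurs exactly when $\sum_{\nu\in V}z_\nu=0$ for some nonempty proper $V$. For fixed $V$, this says that all $R$ shifts, restricted to $V$, give eigenvalue one. That event has probability
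$$\Big(\frac{1+2\,\mathrm{Tr}\,\xi_V^3}3\Big)^R\le(5/6)^R .$$
A union bound over $V$ completes the proof. ∎

*Proof of (b).* For Haar-random $\xi$ and $d\ge16$, let $d_V$ be the dimension of the sites in $V$. Then
$$\mathbb E\,\mathrm{Tr}\,\xi_V^2=\frac{d_V+d/d_V}{d+1}\le\frac58 .$$
Purity is $4$-Lipschitz in the state vector. By Lévy's lemma [21], it exceeds $3/4$ with probability $e^{-\Omega(d)}$. There are at most $2^n\le d$ sets $V$, so the hypothesis of (a) holds with probability $1-o(1)$. Taking $R=O(n)$, the parties obtain $\lceil\log_2N!\rceil$ GHZ states.

The rest combines nonlocal controlled gates [22] with generalized phase estimation [23]. Party 1 prepares a control register in the uniform superposition over $S_N$. Each control qubit is spread to all parties, $|b\rangle\mapsto|b\rangle^{\otimes n}$, at the cost of one GHZ state. Each party applies $\pi_\nu$ to its data, controlled on its share. The other parties then remove their shares by Hadamard-basis measurements, and party 1 corrects the phases.

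If the data were in state $\rho$, the control register is now in the state
$$\frac1{N!}\sum_{\pi,\pi'}\mathrm{Tr}[\pi\rho\,\pi'^{-1}]\;|\pi\rangle\langle\pi'| .$$
In this state, the operator $|\pi\rangle\mapsto|\pi\omega^{-1}\rangle$ has expectation $\mathrm{Tr}[\rho\,\omega]$ for every $\omega\in S_N$. Measuring the isotypic projectors of this representation therefore reproduces weak Schur sampling on $\rho$. ∎

*Proof of (c).* Take the two states of Theorem 3(b) with $r=q=\lceil\ln n\rceil$, for large $n$. Weak Schur sampling distinguishes them with error at most $1/10$ from $N=O(r^4)$ copies [15].

Append $O(nN\log N)=O(n\log^5n)$ copies of a pure state orthogonal to both supports. After $\mathcal G$ this pure state is Haar-random, so by (b) the measurement can be performed by LOCC.

For commuting protocols, Theorem 3(b) bounds the distance by $2t(4/r)^{r-1}$. This tends to zero, since $(r/4)^{r-1}$ grows faster than every power of $n$. ∎
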